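# Order-Independent Bounds for Border Rank-r Tensor Approximation in Complex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a tensor of border rank $r$ is approximated by sums of $r$ elementary tensors, the terms may have to diverge. The first part bounds this instability independently of the order $d$, for arbitrary complex Banach spaces and all reasonable crossnorms. On tensors of border rank $\le r$, the projective norm is at most $K_r=r^{O(r^2)}$ times the injective norm. Relative accuracy $\varepsilon$ can be reached by $r$ terms of relative size $C_r\varepsilon^{-\kappa_r}$, and also by $O(K_r\log(2/\varepsilon))$ terms of total relative size $K_r$. All constants depend on $r$ only. Over the reals the norm estimate is false, but the $r$-term estimate remains true in Hilbert tensor spaces. The second part concerns symmetric tensors over complex Banach spaces. If all matricisations have rank $\le r$, the quotient of the two norms is at most $(rd)^{O(\log(rd))}$.

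Mathematics Subject Classification: 15A69, 46B28, 14N07, 41A63
Keywords: tensor approximation, border rank, stability, crossnorms

## 1 Introduction

Low-rank formats are mainly used when the order of the tensors is large. A stability estimate for such a format should therefore not deteriorate as the order grows.

Let $V_1,\ldots,V_d$ be Banach spaces, complex unless stated otherwise. On $\mathbf V=\bigotimes_{j=1}^dV_j$ the injective and the projective norm are

$$\|\mathbf v\|_\vee=\sup_{\|\chi_j\|\le1}\Big|\Big(\bigotimes_j\chi_j\Big)(\mathbf v)\Big|,\qquad \|\mathbf v\|_\wedge=\inf\Big\{\sum_\nu\|\mathbf e_\nu\|:\mathbf v=\sum_\nu\mathbf e_\nu\Big\}.$$

Here $\chi_j\in V_j^*$, and the $\mathbf e_\nu$ are elementary tensors, whose norm is the product of the norms of their factors. The reasonable crossnorms are the norms between $\|\cdot\|_\vee$ and $\|\cdot\|_\wedge$. The sums of $r$ elementary tensors form the set $\mathcal R_r$. Its closure $\overline{\mathcal R_r}$ consists of the tensors of border rank $\le r$. We always assume $r\ge2$.

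The standard example, with orthonormal $a,b$, is

$$\mathbf W_d=b\otimes a\otimes\cdots\otimes a+\cdots+a\otimes\cdots\otimes a\otimes b. \tag{1.1}$$

For $d\ge3$ it has border rank 2 and rank $d$ (cf. [13]). Hence its approximations by two terms diverge (cf. De Silva–Lim [6]). Hackbusch [14] measures this effect by

$$\delta(\mathbf w,\varepsilon)=\inf\Big\{\Big(\sum_{\nu=1}^r\|\mathbf e_\nu\|^2\Big)^{1/2}:\Big\|\mathbf w-\sum_{\nu=1}^r\mathbf e_\nu\Big\|<\varepsilon\Big\}$$

and finds the rate $\varepsilon^{-1/2}$ for $r=2$. He also asks for uniform estimates, and he reduces Banach tensor spaces to finite-dimensional model spaces. The constants of this reduction grow like $r^d$. This leaves open whether, at fixed $r$, the unavoidable cancellation can become arbitrarily large as $d\to\infty$.

Section 2 recalls the known estimates. In §3 we show that over $\mathbb C$ this cannot happen. We construct a model space whose size depends on $r$ only and derive bounds that are uniform in the tensor, the order, the spaces and the crossnorm. Their constants are large in $r$. In §4 a different method gives, for complex symmetric tensors, a norm estimate that is quasi-polynomial in $rd$.

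## 2 Known Estimates

The closest earlier result is due to Fernández-Unzueta [10, Theorem 2.1]. For real or complex Banach spaces,

$$\|\mathbf w\|_\wedge\le r^{d-1}\|\mathbf w\|_\vee\qquad(\mathbf w\in\mathcal R_r). \tag{2.1}$$

An estimate of the same type for the real maximum norm, with constant $r^{3(d-1)/2}$, is used in tensor completion (Ghadermarzy–Plan–Yılmaz [12, Theorem 7]). Eisenmann–Uschmajew [9] prove a sharp bound, uniform in $d$, for the quotient of the Euclidean and the injective norm of real rank-two tensors.

For a fixed tensor space, algebraic arguments give power laws for the divergence (cf. Lehmkuhl–Lickteig [15], Liu [16]). Two algebraic results control the dependence on the order. Draisma–Kuttler [7] define $\overline{\mathcal R_r}$ by equations whose degree does not depend on $d$. Dutta et al. [8] bound the Waring rank by $d$ times a function of the border Waring rank, by splitting a decomposition into local parts. Neither result estimates the size of the terms.

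We use the following fact from [14, Remark 3.2, Lemma 3.3, Remark 3.9]. Each $\mathbf w\in\overline{\mathcal R_r}$ lies in a space $\bigotimes_jU_j$ with $U_j\subset V_j$ and $\dim U_j\le r$, and it is a limit of rank-$r$ tensors from this space. Passing to subspaces preserves $\|\cdot\|_\vee$ and cannot decrease $\|\cdot\|_\wedge$. In the proofs of §3 we may therefore assume

$$\dim V_j\le r. \tag{2.2}$$

For $J\subset\{1,\ldots,d\}$ set $\mathbf V_J=\bigotimes_{j\in J}V_j$, with $\mathbf V_\emptyset=\mathbb C$. Expansion in Auerbach bases gives the next remark.

**Remark 2.1** *Under (2.2), each $\mathbf u\in\mathbf V_J$ is a sum of $r^{|J|}$ elementary tensors of norm $\le\|\mathbf u\|_\vee$.*

## 3 Tensors of Arbitrary Order

### 3.1 Results

**Theorem 3.1** *There is an absolute constant $C$ such that $K_r=r^{Cr^2}$ has the following property. Let $d$ be arbitrary, $V_j$ complex Banach spaces, $\mathbf w\in\overline{\mathcal R_r}$ and $M\in\mathbb N$. Then there are at most $K_rM$ elementary tensors $\mathbf e_\nu$ with*

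$$\sum_\nu\|\mathbf e_\nu\|\le K_r\|\mathbf w\|_\vee,\qquad\Big\|\mathbf w-\sum_\nu\mathbf e_\nu\Big\|_\wedge\le2^{-M}\|\mathbf w\|_\vee.$$

*For $M\ge d$ they can be chosen with $\mathbf w=\sum_\nu\mathbf e_\nu$. In particular,*

$$\|\mathbf w\|_\wedge\le K_r\|\mathbf w\|_\vee. \tag{3.1}$$

By (1.1), the number of terms in the exact representation has the optimal order in $d$.

For instance, if $V_j=C(\Omega_j)$ with compact $\Omega_j$, then $\|\cdot\|_\vee$ is the maximum norm. Consider a function of $d$ variables that is bounded by one and is a uniform limit of sums of $r$ products. It is approximated within $2^{-M}$ by $K_rM$ products of complex univariate functions, and the maximum norms of these products add up to at most $K_r$.

The second theorem allows no additional terms.

**Theorem 3.2** *There are $C_r,\kappa_r<\infty$, depending on $r$ only, such that*

$$\delta(\mathbf w,\varepsilon)\le C_r\,\varepsilon^{-\kappa_r}\qquad(\mathbf w\in\overline{\mathcal R_r},\ \|\mathbf w\|\le1,\ 0<\varepsilon\le1)$$

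*for all $d$, all complex Banach spaces $V_j$ and all reasonable crossnorms.*

The real case is discussed in §3.8. Applying (3.1) to differences, which lie in $\overline{\mathcal R_{2r}}$, gives a further consequence.

**Conclusion 3.3** *Let $\delta,\delta'$ belong to two reasonable crossnorms on a product of complex Banach spaces. Then $\delta'(\mathbf w,K_{2r}\varepsilon)\le\delta(\mathbf w,\varepsilon)$ for all $\mathbf w\in\overline{\mathcal R_r}$ and $\varepsilon>0$.*

From now on, $K$ denotes constants of the form $r^{O(r^2)}$, which may change from line to line. Both theorems follow from the next proposition. It replaces all but $2r^2$ directions by $r$ scalar variables.

**Proposition 3.4** *Assume (2.2) and let $\mathbf w\in\mathcal R_r$. There is a partition of $\{1,\ldots,r\}$ into clusters $I$ such that $\mathbf w=\sum_I\mathbf w_I$ with*

$$\mathbf w_I=\sum_{i\in I}\mathbf u_i\otimes\Phi(\tau_i).$$

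*The set $J$ and the map $\Phi$ below depend on $I$.*

*(a) The $\mathbf u_i\in\mathbf V_J$ are elementary, and $|J|\le2r^2$.*

*(b) $\Phi(t)=\bigotimes_{j\notin J}\Phi_j(t)$ with affine maps $\Phi_j:\mathbb C^r\to V_j$, and $\|\Phi(t)\|\le3$ for $\|t\|_\infty\le1$.*

*(c) $\|\tau_i\|_\infty\le1/(100r)$.*

*(d) The moments $\mathbf m_\alpha=\sum_{i\in I}\tau_i^\alpha\mathbf u_i$ satisfy $\|\mathbf m_\alpha\|_\vee\le K\|\mathbf w\|_\vee$ for all $\alpha\in\mathbb N_0^r$.*

The essential statement is (d), since the $\mathbf u_i$ themselves may be arbitrarily large. The proof occupies §§3.2–3.5. We write $\mathbf w=\sum_{i=1}^rc_i\mathbf z_i$, where each $\mathbf z_i$ is a product of unit vectors, and fix

$$\rho=\frac1{400r^2},\qquad\eta=\frac\rho{80}.$$

### 3.2 Choice of Clusters

For a set $B$ of directions, let $\mathbf z_{i,B}$ be the corresponding factor of $\mathbf z_i$, and set

$$\Delta_B(i,l)=\min_{|\lambda|=1}\|\mathbf z_{i,B}-\lambda\mathbf z_{l,B}\|_\vee.$$

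This is a pseudometric, and $\Delta_{B\cup B'}\le\Delta_B+\Delta_{B'}$ for disjoint $B,B'$.

**Lemma 3.5** *There are a set $J_0$ of at most $r^2$ directions, with complement $D$, and a partition of $\{1,\ldots,r\}$ into clusters such that each cluster $I$ satisfies*

$$\Delta_D(i,l)\le\eta\quad(i,l\in I),\qquad\|\mathbf w_I\|_\vee\le K\|\mathbf w\|_\vee\quad\text{for }\mathbf w_I=\sum_{i\in I}c_i\mathbf z_i.$$

**Proof.** Set $\eta_0=\eta/r^3$. Initially all pairs $\{i,l\}$ are unserved. Add the directions $1,2,\ldots,d$ one by one to a block $B$, which starts empty. Whenever an unserved pair has $\Delta_B(i,l)\ge\eta_0$, assign $B$ to one such pair, which is then served. Put the last direction of $B$ into $J_0$ and start a new empty block.

At most $\binom r2$ blocks are assigned. Hence $D$ is a union of at most $r^2$ disjoint sets, on each of which every pair that is never served has distance $<\eta_0$. Define the clusters as the connected components of the graph of these pairs. Within a cluster, $\Delta_D\le r^3\eta_0=\eta$.

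If $i\in I$ and $l\notin I$, the pair owns a block $B$. The $\vee$-distance of $\mathbf z_{i,B}$ from the line $\mathbb C\mathbf z_{l,B}$ is at least $\eta_0/2$. By Hahn–Banach, some functional $\xi$ on $(\mathbf V_B,\|\cdot\|_\vee)$ of norm $\le2/\eta_0$ satisfies $\xi(\mathbf z_{i,B})=1$ and $\xi(\mathbf z_{l,B})=0$.

The operator $T_{il}=\mathbf z_{i,B}\,\xi(\cdot)\otimes\mathrm{id}$ fixes $\mathbf z_i$ and annihilates $\mathbf z_l$. Its norm on $(\mathbf V,\|\cdot\|_\vee)$ is at most $2/\eta_0$. These operators commute, because their blocks are disjoint. Therefore

$$T=\mathrm{id}-\prod_{i\in I}\Big(\mathrm{id}-\prod_{l\notin I}T_{il}\Big)$$

maps $\mathbf w$ to $\mathbf w_I$, and $\|T\|\le1+(1+(2/\eta_0)^r)^r\le K$. ∎

### 3.3 Local Coordinates

Fix a cluster $I$ and one of its members. Denote the factors of this member by $a_j$ $(j\in D)$. Choose $\varphi_j\in V_j^*$ with $\|\varphi_j\|=\varphi_j(a_j)=1$, and set $Y=\prod_{j\in D}\ker\varphi_j$.

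For $B\subset D$, let $\Psi_B$ be the compact set of all families $\psi=(\psi_j)_{j\in B}$ of functionals with

$$\psi_j(a_j)=0,\qquad\sum_{j\in B}\big(\|\varphi_j+\psi_j\|-1\big)\le1. \tag{3.2}$$

Each summand is a nonnegative convex function of $\psi_j$ and vanishes at zero. Thus $\Psi_B$ is invariant under $\psi_j\mapsto s_j\psi_j$ with $s_j\in[0,1]$, and $\prod_j\|\varphi_j+\psi_j\|\le3$. For $y\in Y$ define

$$\psi(y)=\sum_{j\in B}\psi_j(y_j),\qquad|y|_B=\max_{\psi\in\Psi_B}|\psi(y)|.$$

The seminorms $|\cdot|_B$ increase with $B$. Selecting indices by the signs of the real and imaginary parts gives

$$\sum_{j\in B}|\psi_j(y_j)|\le4|y|_B\qquad(\psi\in\Psi_B). \tag{3.3}$$

Every $\chi\in V_j^*$ with $\|\chi\|\le1$ has the form

$$\chi=\chi(a_j)\varphi_j+2\psi_j\qquad\text{with }\psi_j\in\Psi_{\{j\}}. \tag{3.4}$$

In particular, $\|y_j\|\le2|y|_{\{j\}}$.

**Lemma 3.6** *(a) If $|y|_B\le1/4$, then $\prod_{j\in B}\|a_j+y_j\|\le3$.*

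*(b) For $i\in I$, the tensor $\mathbf z_{i,D}$ is a multiple of $\bigotimes_{j\in D}(a_j+\zeta_{ij})$, where $\zeta_i\in Y$ and $|\zeta_i|_D\le\rho$.*

**Proof.** (a) Write $\|a_j+y_j\|=1+\beta_j$. Applying $\varphi_j$ shows $\beta_j\ge0$. Let $\chi_j$ be a norming functional of $a_j+y_j$. Since $\|y_j\|\le1/2$, we have $\chi_j(a_j)\ne0$. Set

$$\psi_j=\frac{\chi_j}{\chi_j(a_j)}-\varphi_j,\qquad\gamma_j=\|\varphi_j+\psi_j\|-1,\qquad\gamma=\sum_j\gamma_j.$$

Then $|1+\psi_j(y_j)|=(1+\gamma_j)(1+\beta_j)$. By convexity, $\psi/\max\{1,\gamma\}$ belongs to $\Psi_B$. Hence (3.3) yields

$$\gamma+\sum_j\beta_j\le\sum_j|\psi_j(y_j)|\le\max\{1,\gamma\}.$$

So $\sum_j\beta_j\le1$, which proves (a).

(b) Let $\mathbf a=\bigotimes_ja_j$ and $\boldsymbol\varphi=\bigotimes_j\varphi_j$. Lemma 3.5 gives $|\boldsymbol\varphi(\mathbf z_{i,D})|\ge1-\eta$. The tensor $\mathbf z_{i,D}/\boldsymbol\varphi(\mathbf z_{i,D})$ has the stated form, and its $\vee$-distance from $\mathbf a$ is at most $2\eta/(1-\eta)\le3\eta$. For $\psi\in\Psi_D$ and $x_j=\psi_j(\zeta_{ij})$ it follows that

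$$\Big|\prod_j(1+s_jx_j)-1\Big|\le9\eta\qquad\text{for all }s_j\in[0,1].$$

Suppose $\sum_j|x_j|>80\eta$. Using only the $x_j$ from one quadrant, we can arrange $\sum_js_j|x_j|=\sigma:=20\eta\le1/5$. The left-hand side is then at least $\sigma/\sqrt2-\sigma^2>10\eta$, a contradiction. ∎

Absorbing the scalars, we obtain elementary tensors $\mathbf x_i\in\mathbf V_{J_0}$ with

$$\mathbf w_I=\sum_{i\in I}\mathbf x_i\otimes\bigotimes_{j\in D}(a_j+\zeta_{ij}). \tag{3.5}$$

### 3.4 Estimates of Moments

For a sum over $k$ points, the moments of degree $<k$ control all others.

**Lemma 3.7** *Let $x_1,\ldots,x_k$ belong to a normed space, and let $\ell_1,\ldots,\ell_m$ be functions on $\{1,\ldots,k\}$ with $|\ell_s|\le\theta/(2k)$. If*

$$\Big\|\sum_ix_i\prod_{s\in S}\ell_s(i)\Big\|\le\mu\theta^{|S|}$$

*holds for all $S\subset\{1,\ldots,m\}$ with $|S|<k$, then it holds for all $S$.*

**Proof.** If $|S|\ge k$, choose distinct $s_1,\ldots,s_k\in S$. The product $\prod_{p=1}^k(\ell_{s_p}(i)-\ell_{s_p}(p))$ vanishes for every $i$. Multiply it by the remaining factors and expand. Induction on $|S|$ gives the bound $\mu\theta^{|S|}\big((1+\frac1{2k})^k-1\big)\le\mu\theta^{|S|}$. ∎

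Define

$$\mu_m=\max\Big\|\sum_{i\in I}\psi^1(\zeta_i)\cdots\psi^m(\zeta_i)\,\mathbf x_i\Big\|_\vee,$$

where the maximum is over pairwise disjoint $B_1,\ldots,B_m\subset D$ and $\psi^s\in\Psi_{B_s}$.

**Lemma 3.8** *$\mu_m\le K\|\mathbf w\|_\vee$ for all $m\ge0$.*

**Proof.** Set $\theta=2r\rho=1/(200r)$ and $\mu=\max_{m<r}\mu_m\theta^{-m}$. Lemma 3.7 gives $\mu_m\le\mu\theta^m$ for all $m$. Fix $m<r$ with $\mu_m=\mu\theta^m$, together with maximising $B_s$ and $\psi^s$.

Apply to (3.5) the functional $\bigotimes_{j\in B_s}(\varphi_j+\psi^s_j)-\bigotimes_{j\in B_s}\varphi_j$ on each $B_s$, and $\varphi_j$ in the other directions of $D$. The result has $\vee$-norm $\le4^m\|\mathbf w_I\|_\vee$ and equals

$$\sum_{n_1,\ldots,n_m\ge1}\ \sum_{i\in I}\sigma^1_{n_1}(i)\cdots\sigma^m_{n_m}(i)\,\mathbf x_i. \tag{3.6}$$

Here $\sigma^s_n(i)$ is the $n$-th elementary symmetric function of the numbers $\psi_j^s(\zeta_{ij})$, $j\in B_s$.

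Colour the elements of $B_s$ independently and uniformly with $n$ colours, and let $\psi^{s,c}$ be the restriction of $\psi^s$ to colour $c$. Then

$$\sigma_n^s(i)=\frac{n^n}{n!}\,\mathbb E\prod_{c=1}^n\psi^{s,c}(\zeta_i),\qquad\frac{n^n}{n!}\le3^{n-1}.$$

Thus the term of (3.6) with index $(n_1,\ldots,n_m)$ has norm at most $\mu\theta^m\prod_s(3\theta)^{n_s-1}$. The term with index $(1,\ldots,1)$ has norm exactly $\mu\theta^m$. All others together contribute at most

$$\mu\theta^m\big((1-3\theta)^{-m}-1\big)\le\tfrac12\mu\theta^m.$$

Hence $\mu\le2(4/\theta)^r\|\mathbf w_I\|_\vee$, and Lemma 3.5 completes the proof. ∎

### 3.5 The Model Space

Lemma 3.8 requires disjoint supports, whereas the moments in Proposition 3.4 contain powers of a single coordinate. The next lemma supplies disjoint representatives of each coordinate. Let $Y_0=\operatorname{span}\{\zeta_i:i\in I\}$, so that $\dim Y_0\le r$.

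**Lemma 3.9** *There are $H\subset D$ with $|H|\le r^2$ and pairwise disjoint $B_1,\ldots,B_r\subset D$ such that $U=D\setminus H$ satisfies*

$$|y|_U\le3r^6\,|y|_{B_c}\qquad(y\in Y_0,\ 1\le c\le r).$$

**Proof.** A compact subset of $Y_0^*$ contains at most $r$ elements that represent all the others with coefficients of modulus $\le1$. To see this, maximise a determinant on the span of the set and use Cramer's rule.

Start with $D_0=D$. For $c=1,\ldots,r$, apply this fact to the restrictions to $Y_0$ of $\bigcup_{j\in D_{c-1}}\Psi_{\{j\}}$. We obtain $H_c\subset D_{c-1}$ with $|H_c|\le r$ and

$$|y|_{\{j\}}\le r\,|y|_{H_c}\qquad(j\in D_{c-1},\ y\in Y_0). \tag{3.7}$$

Set $D_c=D_{c-1}\setminus H_c$. Finally, $H=\bigcup_cH_c$ and $U=D_r$.

The same fact gives $\psi^1,\ldots,\psi^r\in\Psi_U$ with $|y|_U\le r\max_p|\psi^p(y)|$ on $Y_0$. Regard $v_j=(y\mapsto\psi^p_j(y_j))_{p=1}^r$ as a vector of a real space of dimension $\le2r^2$. We use the familiar rounding argument for linear programs (cf. [1]). The conditions

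$$s_{jc}\ge0,\qquad\sum_{c=1}^rs_{jc}=1\quad(j\in U),\qquad\sum_{j\in U}s_{jc}v_j=\frac1r\sum_{j\in U}v_j\quad(1\le c\le r)$$

define a nonempty polytope. A vertex has at most $|U|+2r^3$ nonzero coordinates. At a vertex, the disjoint sets $U_c=\{j:s_{jc}=1\}$ therefore cover all but at most $2r^3$ elements of $U$. With $B_c=U_c\cup H_c$ and (3.7),

$$\frac1r|\psi^p(y)|\le|y|_{U_c}+2r^3\max_{j\in U}|y|_{\{j\}}\le(1+2r^4)\,|y|_{B_c}.$$

This implies the assertion. ∎

**Proof of Proposition 3.4.** On the space of restrictions $y|_U$ $(y\in Y_0)$, $|\cdot|_U$ is a norm. Take an Auerbach basis $b_p$ of this space, scaled to $|b_p|_U=1/(4r)$. Its coordinate functionals $t_p$ satisfy

$$|t_p(y)|\le4r\,|y|_U\le12r^7\,|y|_{B_c}\qquad(y\in Y_0,\ 1\le c\le r). \tag{3.8}$$

If the dimension is smaller than $r$, set the remaining $b_p$ and $t_p$ to zero. Define

$$J=J_0\cup H,\qquad\Phi_j(t)=a_j+\sum_{p=1}^rt_pb_{pj}\quad(j\in U),$$

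$$\tau_i=(t_p(\zeta_i))_{p=1}^r,\qquad\mathbf u_i=\mathbf x_i\otimes\bigotimes_{j\in H}(a_j+\zeta_{ij}).$$

Then (3.5) is the required representation, and (a) holds. Part (b) follows from Lemma 3.6a, and (c) from $4r\rho=1/(100r)$.

For (d), apply functionals of norm $\le1$ to $\mathbf m_\alpha$ in the directions $j\in H$, and expand them by (3.4). The result is a linear combination of sums

$$\sum_{i\in I}\ell_1(i)\cdots\ell_m(i)\,\mathbf x_i,$$

and the moduli of its coefficients add up to at most $3^{|H|}$. Each factor $\ell_s(i)$ is either a coordinate $t_p(\zeta_i)$ or of the form $\psi_j(\zeta_{ij})$ with $\psi_j\in\Psi_{\{j\}}$. No direction $j$ occurs twice among the factors of the second kind. All factors are bounded by $1/(2r)$. By Lemma 3.7 with $\theta=1$, it suffices to bound such sums for $m<r$.

Each factor of the second kind meets at most one of the sets $B_c$. Since $m<r$, we can assign to each coordinate factor its own set $B_c$ that is not met. By (3.8) and the bipolar theorem, $t_p$ agrees on $Y_0$ with $12r^7$ times an absolutely convex combination of elements of $\Psi_{B_c}$. After this substitution all supports are disjoint. The sum is thus bounded by $(12r^7)^r\mu_m$, and Lemma 3.8 applies. ∎

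### 3.6 Proof of Theorem 3.1

By (2.2) and the compactness of bounded sets of elementary tensors, it suffices to consider $\mathbf w\in\mathcal R_r$ with $\|\mathbf w\|_\vee=1$. We treat each $\mathbf w_I$ from Proposition 3.4 separately. The nearly coinciding points $\tau_i$ will be replaced by separated points on a curve. Interpolation in a deformation parameter goes back to Bini [3], and the use of roots of unity for stable differentiation to Lyness–Moler [17].

For $p=1,\ldots,r$ set

$$\pi_p(x)=x^{r-|I|}\prod_{i\in I}(x-\tau_{ip}).$$

The polynomials $t^\alpha\prod_p\pi_p(t_p)^{\beta_p}$ with $\alpha\in A:=\{0,\ldots,r-1\}^r$ and $\beta\in\mathbb N_0^r$ have the leading monomials $t^{\alpha+r\beta}$ and form a basis. Let $\mathbf q_{\alpha\beta}$ be the coefficients of $\Phi$ in this basis. Since $\deg\Phi\le d$, the polynomial $\mathbf q_\alpha(s)=\sum_\beta s^{|\beta|}\mathbf q_{\alpha\beta}$ has degree $\le d/r<d$. By construction,

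$$\Phi(t)=\sum_{\alpha\in A}t^\alpha\mathbf q_\alpha(s)\qquad\text{if }\pi_1(t_1)=\cdots=\pi_r(t_r)=s. \tag{3.9}$$

The case $s=0$ gives

$$\mathbf w_I=\sum_{\alpha\in A}\mathbf m_\alpha\otimes\mathbf q_\alpha(0). \tag{3.10}$$

Now let $|s|=h^r$ with $h\in\{1/4,1/2\}$, and let $x_0^r=s$. On the circle $|x-x_0|=h/r$ we have $|x|\ge1/8$, and Proposition 3.4c yields

$$|\pi_p(x)-x^r|\le\mathrm e\,(\mathrm e^{0.08}-1)\,|s|<(3-\mathrm e)\,|s|\le|x^r-s|.$$

By Rouché's theorem, each of these $r$ circles encloses one zero of $\pi_p-s$. The centres are at least $4h/r$ apart. Hence the zeros lie in the unit disc and have mutual distances $\ge1/(2r)$.

The points $t$ in (3.9) thus form a product grid of $r^r$ points. Lagrange interpolation expresses $\mathbf q_\alpha(s)$ as a combination of the corresponding $r^r$ elementary tensors $\Phi(t)$, with coefficients bounded by $(4r)^{r^2}$. Each $\Phi(t)$ has norm $\le3$.

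In particular, $\|\mathbf q_\alpha(s)\|_\wedge\le K$ for $|s|=2^{-r}$. Let $\omega$ be a primitive $M$-th root of unity. Cauchy's estimate gives

$$\Big\|\mathbf q_\alpha(0)-\frac1M\sum_{\nu=1}^M\mathbf q_\alpha(4^{-r}\omega^\nu)\Big\|_\wedge\le K\sum_{k\ge1}2^{-rkM}\le K2^{-M},$$

and the left-hand side vanishes for $M\ge d$.

Insert these averages into (3.10). Expand each $\mathbf m_\alpha$ by Remark 2.1, using Proposition 3.4a,d. We obtain at most $KM$ elementary tensors of total norm $\le K$, with an error $\le K2^{-M}$. Replacing $M$ by $M+\lceil\log_2K\rceil$ proves the theorem. ∎

### 3.7 Proof of Theorem 3.2

It suffices to measure the error in $\|\cdot\|_\wedge$. After a perturbation of size $<\varepsilon/2$, we may assume $\mathbf w\in\mathcal R_r$ and $\|\mathbf w\|_\vee\le2$. Fix a cluster $I$ from Proposition 3.4.

For $j\in J$, identify $V_j$ with $\mathbb C^{n_j}$, $n_j\le r$, by an Auerbach basis. On $\mathbf V_J$, the Euclidean norm $|\cdot|$ of the coordinates is equivalent to $\|\cdot\|_\vee$ and $\|\cdot\|_\wedge$, with constants depending on $r$ only.

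Let $\mathcal D$ be the set of all parameters $p=(\mathbf u_i,\tau_i)_{i\in I}$ with elementary $\mathbf u_i\in\mathbf V_J$ and $\|\tau_i\|_\infty\le1/(100r)$. Let $m(p)=(\mathbf m_\alpha)_{|\alpha|<2r}$ be the vector of their moments. Define

$$h(\varepsilon)=\sup_{p\in\mathcal D,\ |m(p)|\le1}\ \inf\Big\{\max_i|\mathbf u_i'|:\ p'\in\mathcal D,\ |m(p')-m(p)|<\varepsilon\Big\}.$$

This number is finite, because a bounded set of moment vectors contains a finite $\varepsilon$-net of itself. The function $h$ is monotone, and it is semialgebraic by the Tarski–Seidenberg theorem. Semialgebraic functions of one variable grow at most polynomially (cf. [4, §2.6]). Hence $h(\varepsilon)\le c\,\varepsilon^{-\kappa}$ on $(0,1]$.

The function $h$ depends only on $|I|$, $|J|$ and the $n_j$. For given $r$ there are finitely many possibilities, so $c$ and $\kappa$ can be chosen to depend on $r$ only.

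The parameter $p$ of $\mathbf w_I$ has $|m(p)|$ bounded in terms of $r$, by Proposition 3.4d. After scaling the $\mathbf u_i$, we find $p'\in\mathcal D$ with

$$\|\mathbf u'_i\|\le c_r\varepsilon^{-\kappa},\qquad\|\mathbf m_\alpha-\mathbf m'_\alpha\|_\wedge\le\varepsilon\,25^{-|\alpha|}\quad(|\alpha|<2r).$$

The differences $\mathbf m_\alpha-\mathbf m_\alpha'$ are moments of at most $2r$ points with coordinates bounded by $1/(100r)$. Lemma 3.7 with $\theta=1/25$ extends the second estimate to all $\alpha$.

The Taylor coefficients of $\Phi$ satisfy $\|\hat\Phi_\alpha\|_\wedge\le3$ by Cauchy's estimate. Therefore $\mathbf v_I=\sum_{i\in I}\mathbf u_i'\otimes\Phi(\tau_i')$ fulfils

$$\|\mathbf w_I-\mathbf v_I\|_\wedge=\Big\|\sum_\alpha(\mathbf m_\alpha-\mathbf m'_\alpha)\otimes\hat\Phi_\alpha\Big\|_\wedge\le3\Big(\frac{25}{24}\Big)^r\varepsilon.$$

The sum $\sum_I\mathbf v_I$ has $r$ terms, each of norm $\le3c_r\varepsilon^{-\kappa}$. Rescaling $\varepsilon$ finishes the proof. ∎

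### 3.8 The Real Case

**Remark 3.10** *For real spaces, (3.1) fails already for $r=2$.*

**Proof.** We extend the known example of order three (cf. [11]). Take (1.1) in the Euclidean plane, identified with $\mathbb C$ by $a=1$, $b=\mathrm i$. The real multilinear form $\operatorname{Im}(x_1x_2\cdots x_d)$ has norm one and takes the value $d$ at $\mathbf W_d$. Hence the real projective norm of $\mathbf W_d$ is at least $d$. Its injective norm is at most its Euclidean norm $\sqrt d$. ∎

**Proposition 3.11** *Theorem 3.2 also holds, with real approximations, for real Hilbert spaces $V_j$ and the induced Hilbert norm on $\mathbf V$.*

**Proof.** Complexify the spaces and start from a real tensor in $\mathcal R_r$ with real terms. In §3.3 we have $\varphi_j=\langle\cdot,a_j\rangle$. Hence the $\zeta_i$ and $\mathbf x_i$ are real, and $|\cdot|_U$ is invariant under conjugation.

In §3.5, choose the Auerbach basis in the real span of the $\zeta_i|_U$. Then (3.8) is unchanged for real $y$ and acquires a factor 2 for complex $y$. This only affects $K$. Thus Proposition 3.4 holds with real $\mathbf u_i$ and $\tau_i$, and $\Phi$ has real coefficients.

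In §3.7, use real orthonormal bases and restrict $\mathcal D$ to real parameters. The resulting approximation is real. Its error in the Hilbert norm is bounded by its error in the complex projective norm. ∎

## 4 Symmetric Tensors

### 4.1 Result

Let $V$ be a complex Banach space, and let $0\ne\mathbf w\in\otimes^dV$ be symmetric, $d\ge2$. Denote by $r_k$ the rank of its matricisation with $k$ directions against $d-k$, and set

$$n=r_1,\qquad R=\sum_{k=0}^dr_k.$$

**Theorem 4.1** *Under these assumptions,*

$$\|\mathbf w\|_\wedge\le25\,R^L\,\|\mathbf w\|_\vee\qquad\text{with }L=\lceil\log_2(n^3d^2)\rceil.$$

*In particular, the constant is $(rd)^{O(\log(rd))}$ if all $r_k\le r$, for instance if $\mathbf w\in\overline{\mathcal R_r}$.*

The proof couples many copies of $\mathbf w$ with many copies of a norming functional. A spectral argument bounds the resulting number from below, and an integral formula bounds it from above. The use of covers is inspired by the graph covers in the Bethe approximation (Vontobel [18], Csikvári [5]). The integral formula is a weighted Cauchy–Fantappiè formula in the spirit of Berndtsson–Andersson [2].

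### 4.2 Notations

We may replace $V$ by the $n$-dimensional minimal subspace of $\mathbf w$ and assume $\|\mathbf w\|_\vee=1$. By John's theorem there are coordinates with

$$|z|\le\|z\|\le\sqrt n\,|z|,\qquad\|\phi\|_*\le|\phi|\le\sqrt n\,\|\phi\|_*.$$

Here $|\cdot|$ is the Euclidean norm on $\mathbb C^n$, and $\|\cdot\|_*$ is the dual norm for the bilinear pairing $\phi\cdot z$.

Let $\mathbf g$ be a multilinear form of norm one with $\mathbf g(\mathbf w)=\|\mathbf w\|_\wedge$. The polynomials $f(\phi)=(\otimes^d\phi)(\mathbf w)$ and $g(z)=\mathbf g(\otimes^dz)$ satisfy

$$|f(\phi)|\le\|\phi\|_*^d,\qquad|g(z)|\le\|z\|^d.$$

Define the functional $\Lambda(h)=(f(\partial)h)(0)$ on polynomials. Then $\Lambda(g)=d!\,\|\mathbf w\|_\wedge$. The bilinear form $(h,h')\mapsto\Lambda(hh')$ pairs the degrees $k$ and $d-k$ with rank $r_k$, so its rank is $R$.

A real $q\times q$ matrix $P$ acts blockwise on $z=(z_1,\ldots,z_q)\in(\mathbb C^n)^q$. Set

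$$G(z)=\prod_{a=1}^qg(z_a),\qquad Z(P)=\Lambda^{\otimes q}(G\circ P),\qquad\nu(P)=\frac1q\sum_{a,b}P_{ab}^2.$$

For the $1\times1$ matrix $P=(1)$ we have $Z(P)=d!\,\|\mathbf w\|_\wedge$ and $\nu(P)=1$.

### 4.3 Lower Estimate

**Lemma 4.2** *Let $P$ be doubly stochastic of size $q$ with $Z(P)\ne0$, and let $R'>R$. Then there is a doubly stochastic $P'$, of some size $q'$, with*

$$\nu(P')=\nu(P)/2,\qquad|Z(P')|^{1/q'}\ge|Z(P)|^{1/q}/R'.$$

**Proof.** Expand $G\big(P(z+z')/2\big)=\sum_sh_s(z)h'_s(z')$ and form the matrix

$$Q_{st}=\Lambda^{\otimes q}(h'_sh_t).$$

Its rank is at most $R^q$ and its trace is $Z(P)$. Hence its spectral radius is at least $|Z(P)|/R^q$.

For $k\ge2$, take $k$ copies $z^1,\ldots,z^k$ of the variable $z$, with cyclic indices. Define $P'$ of size $q'=qk$ by

$$(P'z)^b=P(z^b+z^{b+1})/2.$$

This matrix is doubly stochastic, and $\nu(P')=\nu(P)/2$. Moreover,

$$Z(P')=\sum_{s_1,\ldots,s_k}\ \prod_{b=1}^k\Lambda^{\otimes q}(h'_{s_{b-1}}h_{s_b})=\operatorname{trace}Q^k.$$

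The series $\sum_kx^k\operatorname{trace}Q^k$ has a pole at the reciprocal of each nonzero eigenvalue. Thus $\limsup_k|\operatorname{trace}Q^k|^{1/k}$ equals the spectral radius, and a suitable $k$ exists. ∎

### 4.4 Upper Estimate

**Lemma 4.3** *Let $F,H$ be polynomials on $\mathbb C^N$. Let $\phi(z)=\gamma\bar z+\xi(z)$, where $\gamma>0$ and $\xi$ is smooth and bounded with bounded first derivatives. Then*

$$(F(\partial)H)(0)=\pi^{-N}\int_{\mathbb C^N}F(\phi(z))\,H(z)\,\mathrm e^{-\phi(z)\cdot z}\,\det\frac{\partial\phi}{\partial\bar z}\ \mathrm d\lambda(z),$$

*where $\lambda$ is the Lebesgue measure.*

**Proof.** For $\xi=0$ this is the orthogonality relation of the monomials for the Gaussian weight. In general, the integral is a fixed multiple of the integral of

$$F(\phi)H(z)\,\mathrm e^{-\phi\cdot z}\,\mathrm d\phi_1\wedge\cdots\wedge\mathrm d\phi_N\wedge\mathrm dz_1\wedge\cdots\wedge\mathrm dz_N$$

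over the graph of $\phi$. This form is holomorphic of top degree on $\mathbb C^{2N}$, hence closed. Apply Stokes' theorem to the graphs of $\gamma\bar z+t\xi(z)$, $0\le t\le1$. The boundary terms at infinity vanish because of the Gaussian decay. ∎

**Lemma 4.4** *Every doubly stochastic $P$ of size $q$ satisfies*

$$|Z(P)|^{1/q}\le2\mathrm e^{3/2}\,d!\,\exp\big(n^3d^2\nu(P)\big).$$

**Proof.** For $x\in\mathbb C^n$, let $\chi_0(x)$ be the Euclidean projection of $n\bar x$ onto the unit ball of $\|\cdot\|_*$. It maximises $\operatorname{Re}(\phi\cdot x)-|\phi|^2/(2n)$ over this ball. Hence $\operatorname{Re}(\chi_0(x)\cdot x)\ge\|x\|-1/2$. The map $\chi_0$ has Euclidean Lipschitz constant $n$.

Mollification over $\{\|y\|\le1/4\}$ gives a smooth map $\chi$ with the same Lipschitz bound and

$$\|\chi(x)\|_*\le1,\qquad\operatorname{Re}(\chi(x)\cdot x)\ge\|x\|-1.$$

Apply Lemma 4.3 with $N=nq$, $F(\phi)=\prod_bf(\phi_b)$, $H=G\circ P$ and

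$$\phi_b(z)=\gamma\bar z_b+\sum_aP_{ab}\,\chi\big((Pz)_a\big),\qquad\gamma=\frac1{nd^2}.$$

The left-hand side is $Z(P)$. We estimate the factors of the integrand.

Since $x^d\le d!\,\mathrm e^x$ for $x\ge0$,

$$\big|G(Pz)\,\mathrm e^{-\phi(z)\cdot z}\big|\le(\mathrm e\,d!)^q\,\mathrm e^{-\gamma|z|^2}.$$

The columns of $P$ sum to one, so $\|\phi_b\|_*\le1+\gamma|z_b|$. Consequently,

$$|f(\phi_b)|\le\exp(d\gamma|z_b|)\le\exp\Big(\frac12+\frac{\gamma|z_b|^2}{2n}\Big).$$

Finally, $\partial\phi/\partial\bar z=\gamma\,\mathrm{id}+P^{\mathsf T}E(z)P$, where $E(z)$ is block diagonal with spectral norm $\le n$. As an operator on $\mathbb C^{nq}$, $P$ has the squared Frobenius norm $nq\nu(P)$. The second summand therefore has trace norm $\le n^2q\nu(P)$, which gives

$$\Big|\det\frac{\partial\phi}{\partial\bar z}\Big|\le\gamma^{nq}\exp\big(n^3d^2q\,\nu(P)\big).$$

For each $b$, the remaining Gaussian integral contributes $(1-\frac1{2n})^{-n}\le2$. Multiplying the bounds proves the lemma. ∎

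### 4.5 Proof of Theorem 4.1 and Sharpness

Start from $P=(1)$ and apply Lemma 4.2 $L$ times. The resulting matrix has $\nu(P)=2^{-L}\le1/(n^3d^2)$. Lemma 4.4 then yields

$$\frac{d!\,\|\mathbf w\|_\wedge}{(R')^L}\le|Z(P)|^{1/q}\le2\mathrm e^{5/2}\,d!<25\,d!.$$

The limit $R'\searrow R$ proves the theorem. ∎

**Remark 4.5** *The exponent $L$ in Theorem 4.1 is optimal up to a constant factor, in the sense that there are tensors of arbitrarily large order with $\|\mathbf w\|_\wedge\ge R^{(L-1)/16}\|\mathbf w\|_\vee$. In particular, no bound polynomial in $R$ is possible.*

**Proof.** Let $V=\mathbb C^{d\times d}$ with the Frobenius norm, and choose $\mathbf w$ with $f=\det$. Then

$$n=d^2,\qquad R=\sum_k\binom dk^2\le4^d,\qquad L-1\le8\log_2d.$$

The Hilbert norm of $\mathbf w$ is one. By Banach's theorem on symmetric multilinear forms in Hilbert spaces, $\|\mathbf w\|_\vee$ is the maximum of $|\det|$ on the unit sphere, namely $d^{-d/2}$. Duality gives $\|\mathbf w\|_\wedge\|\mathbf w\|_\vee\ge1$. Hence $\|\mathbf w\|_\wedge/\|\mathbf w\|_\vee\ge d^d\ge R^{(L-1)/16}$. ∎

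Symmetry is essential for Lemma 4.2. For a general tensor, the bilinear form $\Lambda(hh')$ distinguishes all $2^d$ subsets of directions, and its rank is too large. We have not decided whether the constant in (3.1) can be made quasi-polynomial in $r$ for general tensors over complex Banach spaces. The argument in §3.7 also leaves $C_r$ and $\kappa_r$ unspecified.
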